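\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Identification and Optimal Estimation of Partner Effects and Homophily in Network Formation Models with Nontransferable Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

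\begin{document}
\maketitle

\begin{abstract}
We study the logistic network formation model with nontransferable utility and fixed effects, for $N$ individuals and link density $\rho_N$. Its coefficients have two different optimal rates. The rate for homophily is $N\sqrt{\rho_N}$, the square root of the number of links. The rate for coefficients on a partner's own characteristics is $N\rho_N$, the average degree. We give primitive conditions for global identification and construct one estimator that attains both rates. It is asymptotically normal whenever the slowest rate in the specification diverges, and otherwise no estimator is consistent. It attains the Cram\'er--Rao bound when $\rho_N\to0$, and also in dense networks whose link probabilities stay away from one. Our assumptions are weaker than those of the pentad-GMM theorem of Chen and Wu (2026), which requires $N^5\rho_N^4\to\infty$, gives a slower rate when degrees vanish, and cannot cover partner effects when $\rho_N\to0$.
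\end{abstract}

\section{Introduction}

A friendship or a collaboration exists only if both parties want it, and often neither can pay the other to agree. Models with nontransferable utility (NTU) describe this by letting a link form when two separate decisions are both positive. Only the product of the decisions is observed. Each decision also depends on unobserved sociability, which may be correlated with the covariates and is treated as a fixed effect. Researchers want to know whether people prefer similar partners, which is homophily, and whether a characteristic makes its holder more attractive to everyone, which we call a partner effect.

Chen and Wu (2026) showed that inference in the logistic NTU model is possible without a dense network. They eliminate the fixed effects with a determinant built from five nodes. Their Theorem 4.2 proves that the resulting pentad-GMM estimator is asymptotically normal when $N^5\rho_N^4\to\infty$, under a high-level identification condition. Three questions remain. When is the model identified? Which rates are achievable, and for how sparse a network? Can the information bound be attained?

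This paper answers these questions. First, the coefficients are globally identified if the fixed effect varies given the covariates and the covariates vary across an individual's potential partners. The true coefficient may be zero. Second, partner effects behave differently from homophily. They are identified only through the curvature of the two consent probabilities, and this curvature fades as the network thins. Their optimal rate is therefore the average degree. Third, a single estimator attains both optimal rates, with valid standard errors, and it is efficient unless a nonnegligible share of link probabilities is near one. Table~\ref{tab} compares the rates. For example, at $\rho_N=N^{-6/5}$ the rate for homophily rises from $N^{1/10}$ to $N^{2/5}$.

\begin{table}[h]
\centering\small
\caption{Convergence rates. The first three rows refer to specifications without partner effects. Every entry in the last column is optimal.}\label{tab}
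\begin{tabular}{llll}
\toprule
Coefficient & Density & Chen and Wu (2026) & This paper\\
\midrule
Homophily & $\rho_N\gtrsim N^{-1}$ & $N\sqrt{\rho_N}$ & $N\sqrt{\rho_N}$\\
 & $N^{-5/4}\ll\rho_N\ll N^{-1}$ & $N^{5/2}\rho_N^2$ & $N\sqrt{\rho_N}$\\
 & $N^{-2}\ll\rho_N\lesssim N^{-5/4}$ & not covered & $N\sqrt{\rho_N}$\\
Partner effect & $\rho_N\asymp1$ & $N$ & $N$\\
 & $N^{-1}\ll\rho_N\ll1$ & assumptions fail & $N\rho_N$\\
 & $\rho_N\lesssim N^{-1}$ & assumptions fail & no consistent estimator\\
\bottomrule
\end{tabular}
\end{table}

Our estimator fits the fixed effects by matching degrees. The fitted effects need not be consistent, and most may be zero. What makes this work is that each consent probability is nearly linear in a suitably scaled fixed effect when the network is sparse. The incidental-parameter bias is then at most of the order of the standard error, at every density and in every direction, and one explicit correction removes it.

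\textit{Related Literature}. Besides Chen and Wu (2026), the closest work is Li, Shi and Zheng (2026). They use degree matching in NTU models and attain the Cram\'er--Rao bound for general link functions. Their theory requires a dense network, bounded fixed effects and symmetric covariates, so it excludes partner effects, and it assumes identification. Gao, Li and Xu (2023) identify the coefficients up to scale under support conditions, without a parametric error distribution or a limit law. Marshall (2026) gives primitive identification conditions for a probit NTU model without fixed effects, in the partial-observability tradition of Poirier (1980).

Under transferable utility, Graham (2017) obtains the rate $N\sqrt{\rho_N}$ for tetrad logit, and Yan, Li and Zhang (2026) allow diverging fixed effects in a penalized likelihood. Partner effects are absorbed by the fixed effects in such models. Gao, Li and Zheng (2026) recover node-level coefficients at rate $\sqrt N$ by specifying a Gaussian distribution for the node effects. We use no such specification.

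Several of our tools come from earlier work. Contraction arguments for degree equations go back to Chatterjee, Diaconis and Sly (2011), and near-diagonal bounds on the inverse Jacobian to Yan and Xu (2013). Wang, Zhang and Yan (2022) study moment estimators based on these equations. The bias correction is of the analytic type in Hahn and Newey (2004) and Fern\'andez-Val and Weidner (2016). The pilot estimator borrows the minimax use of antisymmetric test statistics from Baraud, Birg\'e and Sart (2017). Estimating the efficient instrument on a vanishing share of the data follows Bickel (1982).

Section~\ref{s:model} sets out the model, and Section~\ref{s:est} treats identification and defines the estimator. Section~\ref{s:asy} states the limit theory and the lower bound. Section~\ref{s:imp} discusses implementation, and Section~\ref{s:con} concludes. All proofs are in the appendices.

\section{Network Formation Model}\label{s:model}

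Individual $i\le N$ has observed characteristics $X_i$ and an unobserved effect $\Gamma_i\in\R$. The dyadic covariate $X_{ij}=w(X_i,X_j)\in\R^p$ is a measurable function that need not be symmetric. With $F$ the logistic distribution function, $i$ consents to a link with $j$ with probability $F(\Gamma_i+X_{ij}^\top\beta_0)$. We observe the covariates and the undirected links $L_{ij}$.

\begin{assumption}[Sampling]\label{a:1}
The pairs $(X_i,\Gamma_i)$ are i.i.d., with a law that may depend on $N$. Given all of them, the links $L_{ij}$, $i<j$, are independent Bernoulli variables with means
\[
P_{ij}=F(\Gamma_i+X_{ij}^\top\beta_0)\,F(\Gamma_j+X_{ji}^\top\beta_0).
\]
\end{assumption}

Write $\rho=\rho_N=\E P_{12}$ and $\Lambda_1=\rho^{-1}\E[P_{12}\mid X_1,\Gamma_1]$.

\begin{assumption}[Design and degree heterogeneity]\label{a:2}
The dimension $p$ is fixed and $X_{ij}$ is uniformly bounded. The vector $\beta_0$ may depend on $N$, but a ball of fixed radius around it lies in a known compact set $\cB$. Finally, $\sup_N\E\Lambda_1^5<\infty$.
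\end{assumption}

These are Assumptions 2.1, 4.1 and 4.2 of Chen and Wu (2026), with five moments in place of sixteen and without their restriction $0\notin\cB$. The fixed effects are not bounded from either side.

\section{Identification and Estimation}\label{s:est}

\subsection{Identification and Partner Directions}

Put $S_{ij}=X_{ij}+X_{ji}$. When consent is rare, $\log P_{ij}\approx\Gamma_i+\Gamma_j+S_{ij}^\top\beta_0$, so the additive part of $S_{ij}$ is almost absorbed by the fixed effects. Define
\[
m_i=\E[S_{ij}\mid X_i]-\tfrac12\E S_{12},\qquad S^c_{ij}=S_{ij}-m_i-m_j,\qquad
\cW=\{b\in\R^p:\ b^\top S^c_{12}=0\text{ a.s.}\}.
\]
We call the elements of $\cW$ \emph{partner directions}. For example, let $X_{ij}=(|X_{i1}-X_{j1}|,X_{j2})^\top$ with $X_{i1}$ nondegenerate. Then $\cW$ is the second coordinate axis. The asymmetric specification in the application of Chen and Wu (2026) contains such a regressor.

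Let $\Pi$ be the orthogonal projection onto $\cW$, write $b_\perp=(I-\Pi)b$, and set
\[
A=(I-\Pi)+\rho^{-1/2}\Pi,\qquad \|b\|_N=|A^{-1}b|,\qquad
\lambda_N=\frac{N^2\rho}{\|A\|^2}=\begin{cases}N^2\rho,&\cW=\{0\},\\ N^2\rho^2,&\cW\ne\{0\}.\end{cases}
\]
Here $|\cdot|$ is the Euclidean norm and $\|A\|$ is the operator norm. The next condition says that a fixed number of individuals pins down $\beta_0$ with positive probability.

\begin{assumption}[Identification]\label{a:id}
There are $n_0$ and $c>0$ such that, for all large $N$, the following holds with probability at least $c$. For every $\beta\in\cB$ and $\gamma\in\R^{n_0}$,
\begin{equation}\label{e:id}
\max_{i<j\le n_0}\big|F(\gamma_i+X_{ij}^\top\beta)F(\gamma_j+X_{ji}^\top\beta)-P_{ij}\big|\ge c\rho\,\|\beta-\beta_0\|_N .
\end{equation}
\end{assumption}

\begin{thm}[Identification]\label{t:id}
Under Assumptions~\ref{a:1} and~\ref{a:2}, each of the following implies Assumption~\ref{a:id}.
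\begin{enumerate}
\item[(a)] The law of $X_i$ does not depend on $N$, the matrix $\E\Var(X_{12}\mid X_1)$ is nonsingular, and for some $c>0$, almost surely,
\begin{equation}\label{e:var}
\inf_{a\in\R}\ \PP\big(|\Gamma_1-\tfrac12\log\rho|\le 1/c,\ |\Gamma_1-a|\ge c\ \big|\ X_1\big)\ge c .
\end{equation}
\item[(b)] The vector $\beta_0$ is fixed, and the identification and rank conditions of Chen and Wu (2026, Assumption 4.4(i)--(ii)) hold for some bounded instrument. In this case, moreover, $\|A\|=O(1)$, so that $\lambda_N\asymp N^2\rho$.
\end{enumerate}
\end{thm}

The rank condition in (a) is necessary. If it fails, some $b^\top X_{ij}$ is a function of $X_i$ and is absorbed by $\Gamma_i$, even when both decisions are observed. Condition \eqref{e:var} holds, for instance, if $\Gamma_i$ is the sum of a constant that is bounded above in $N$, a bounded function of $X_i$, and an independent nondegenerate error $\varepsilon_i$ with a fixed law and $\E e^{5\varepsilon_i}<\infty$. Discrete covariates are allowed.

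Part (b) shows that our assumptions cover every case treated by the pentad-GMM theorem. It also shows that the conditions of that theorem cannot hold when $\cW\ne\{0\}$ and $\rho\to0$.

\subsection{Degree-Matching Estimator}

Let $\theta_i=F(\Gamma_i)$. For $t\in[0,1]$ define
\[
F_{ij}(t,\beta)=\frac{t\,e^{X_{ij}^\top\beta}}{1+t(e^{X_{ij}^\top\beta}-1)},
\]
so that $F_{ij}(\theta_i,\beta_0)$ is $i$'s consent probability. Primes on $F_{ij}$ denote derivatives in $t$.

Fitted effects may exceed one, so we extend $F_{ij}$ to $t>1$. Fix a closed ball $\cB^+\supset\cB$. The formula for $F'_{ij}$ stays smooth and positive on $[0,1+\delta_0]$ for some $\delta_0>0$, uniformly over $\cB^+$. On $[1,1+\delta_0]$ we pass from this formula to the constant $1$ with a fixed smooth cutoff, and then integrate. On $[0,\infty)\times\cB^+$, the function $F'_{ij}$ then lies between positive constants and has bounded derivatives of every order. The same is true of $f_{ij}=F_{ij}/t$.

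For a vector $t$, we always evaluate $F_{ij}$ and $f_{ij}$ at $t_i$, and we write
\[
P_{ij}(t,\beta)=F_{ij}F_{ji},\qquad \ell_{ij}(t,\beta)=\log(f_{ij}f_{ji}),\qquad \nu_{ij}=F'_{ij}/f_{ij}.
\]

Split the nodes into a small block $\cH=\{1,\dots,h\}$, $h\le N/2$, and its complement $\cM$. In a block $\cN\in\{\cH,\cM\}$ with $n$ nodes, sums over $i$ and $j$ run over distinct nodes of that block unless stated otherwise. The within-block degrees and their proxies are
\[
d_i=\sum_jL_{ij},\qquad \tilde d_i=\frac{n-1}{N-n}\sum_{j\notin\cN}L_{ij}.
\]
Let $\cC=\{t\in[0,\infty)^n\setminus\{0\}:\max_it_i\le\frac14\sum_it_i\}$. Let $\Theta(d,\beta)$ be the solution in $\cC$ of the degree equations
\begin{equation}\label{e:deg}
\sum_jP_{ij}(t,\beta)=d_i,\qquad i\in\cN .
\end{equation}
Put $\hat\theta(\beta)=\Theta(d,\beta)$, $\tilde\theta(\beta)=\Theta(\tilde d,\beta)$ and $\hat P_{ij}(\beta)=P_{ij}(\hat\theta(\beta),\beta)$. All objects below exist with probability approaching one (w.p.a.1), and they may be defined arbitrarily otherwise.

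\emph{Step 1: a pilot estimator on $\cH$.} With $\tilde\ell_{ij}(\beta)=\ell_{ij}(\tilde\theta(\beta),\beta)$, the statistic
\[
\cT(\beta,\beta')=\sum_{i<j}\{\tilde\ell_{ij}(\beta')-\tilde\ell_{ij}(\beta)\}\{2L_{ij}-\hat P_{ij}(\beta)-\hat P_{ij}(\beta')\}
\]
measures the evidence for $\beta'$ against $\beta$. Let $\hat\cB=\{\beta\in\cB:\sum_i(\hat\theta_i(\beta)-1)_+^2\le\sqrt h\}$ and
\[
\bar\beta\in\arg\min_{\beta\in\hat\cB}\ \max_{\beta'\in\hat\cB}\cT(\beta,\beta').
\]

\emph{Step 2: an instrument on $\cM$.} A symmetric array $g$ is \emph{orthogonal at $(t,\beta)$} if
\begin{equation}\label{e:orth}
\sum_jg_{ij}F'_{ij}F_{ji}=0\quad\text{for every }i .
\end{equation}
Fix $\tau\in(0,1)$ and define
\begin{equation}\label{e:g}
g_{ij}(t,\beta)=\frac{z_{ij}}{\chi_{ij}},\qquad z_{ij}=\partial_\beta\ell_{ij}-\nu_{ij}\phi_i-\nu_{ji}\phi_j,\qquad \chi_{ij}=\max\{1-P_{ij}(t,\beta),\tau\},
\end{equation}
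where the vectors $\phi_i\in\R^p$ solve the linear system \eqref{e:orth}. Our instrument is $\tilde g=g(\tilde\theta(\bar\beta),\bar\beta)$. It does not use the links within $\cM$.

\emph{Step 3: a corrected moment equation on $\cM$.} The \emph{residual} of a symmetric array $g$ at $(t,\beta)$ is the array $g_{ij}-a_i-a_j$ that is orthogonal at $(t,\beta)$. Let $\hat g$ be the residual of $\tilde g$ at $(\hat\theta(\beta),\beta)$. Evaluating every term at that point, set
\begin{gather}
\hat J(\beta)=\sum_{i<j}\hat g_{ij}\hat P_{ij}\,\partial_\beta\ell_{ij}^\top,\qquad
\hat\Omega(\beta)=\sum_{i<j}\hat g_{ij}\hat g_{ij}^\top\hat P_{ij}(1-\hat P_{ij}),\notag\\
\hat B(\beta)=\frac12\sum_i\frac{\sum_j\hat P_{ij}(1-\hat P_{ij})}{(\sum_jF'_{ij}F_{ji})^2}\sum_j\hat g_{ij}F''_{ij}F_{ji}.\label{e:B}
\end{gather}
The estimator $\hat\beta$ is the root in $\cB$, nearest to $\bar\beta$, of
\[
\Psi(\beta)=\sum_{i<j}\tilde g_{ij}\{L_{ij}-\hat P_{ij}(\beta)\}+\hat B(\bar\beta).
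\]
Its variance estimator is $\hat V=\hat J^{-1}\hat\Omega(\hat J^{-1})^\top$, evaluated at $\hat\beta$.

\section{Asymptotic Analysis}\label{s:asy}

\subsection{Asymptotic Normality and Efficiency}

Let $\cI_N$ be the Fisher information for $\beta$ in the whole network, conditional on the node characteristics and with the $N$ fixed effects partialled out. With $F_{ij}$ at its true value,
\[
b^\top\cI_Nb=\min_{\gamma\in\R^N}\sum_{1\le i<j\le N}\frac{P_{ij}}{1-P_{ij}}\Big\{(1-F_{ij})(b^\top X_{ij}-\gamma_i)+(1-F_{ji})(b^\top X_{ji}-\gamma_j)\Big\}^2 .
\]
Thus $\cI_N^{-1}$ is the Cram\'er--Rao bound.

\begin{thm}[Optimal rates, normality and efficiency]\label{t:main}
Suppose Assumptions~\ref{a:1}, \ref{a:2} and~\ref{a:id} hold and $\lambda_N\to\infty$. Choose $h$ so that $h/N\to0$ and $(h/N)^4\lambda_N\to\infty$.
\begin{enumerate}
\item[(i)] $(\hat\beta-\beta_0)_\perp=O_p\big(1/(N\sqrt\rho)\big)$ and $\Pi(\hat\beta-\beta_0)=O_p\big(1/(N\rho)\big)$.
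\item[(ii)] For every nonrandom sequence of nonzero vectors $v_N$,
\[
\frac{v_N^\top(\hat\beta-\beta_0)}{(v_N^\top\hat Vv_N)^{1/2}}\xrightarrow{D}N(0,1).
\]
\item[(iii)] If $\PP(P_{12}>1-\tau)\to0$, then $\cI_N^{1/2}(\hat\beta-\beta_0)\xrightarrow{D}N(0,I_p)$.
\end{enumerate}
\end{thm}

The extra condition in (iii) holds automatically when $\rho\to0$, by Markov's inequality. No limiting covariance matrix is assumed to exist. Under the assumptions of Chen and Wu (2026), Theorem~\ref{t:id}(b) reduces $\lambda_N\to\infty$ to $N^2\rho\to\infty$. When $N\rho\to0$, the rate in (i) exceeds theirs by the factor $(N\rho)^{-3/2}$.

\subsection{Lower Bound and the Boundary Case}

\begin{thm}[Lower bound]\label{t:lb}
Let $\PP_0$ satisfy Assumptions~\ref{a:1} and~\ref{a:2}. For $\beta_0+b\in\cB$, let $\PP_b$ be the model with coefficient $\beta_0+b$ and fixed effects $\Gamma_i-b^\top m_i$. There is a constant $C$ such that, for every estimator $\check\beta$ and every $v\in\R^p$,
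\[
\max_{b'\in\{0,b\}}\PP_{b'}\Big(|v^\top(\check\beta-\beta_0-b')|\ge\tfrac12|v^\top b|\Big)\ge\tfrac14\exp\big(-CN^2\rho\|b\|_N^2\big).
\]
\end{thm}

The two models have the same covariates and densities of the same order. If one satisfies the conditions of Theorem~\ref{t:id}(a), so does the other. When $\lambda_N\to\infty$, the choice $b=A^2v/(|Av|N\sqrt\rho)$ shows that $v^\top\beta_0$ cannot be estimated with error $o_p(|Av|/(N\sqrt\rho))$. Hence the rates in Theorem~\ref{t:main}(i) are optimal for every linear combination.

Now suppose $\lambda_N\not\to\infty$. Take a small $b$ of fixed length, lying in $\cW$ when $\cW\neq\{0\}$. Then $N^2\rho\|b\|_N^2=\lambda_N|b|^2$, so no estimator is consistent under both models. The condition $\lambda_N\to\infty$ is therefore necessary.

One case remains: partner effects are present and degrees are bounded. The other coefficients can then still be estimated at their optimal rate.

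\begin{prop}[The pilot estimator]\label{p:pilot}
Suppose Assumptions~\ref{a:1}, \ref{a:2} and~\ref{a:id} hold, $h\le N/2$, and $(h/N)^4N^2\rho\to\infty$. If $\liminf\rho>0$, then $\bar\beta-\beta_0=o_p(1)$. If $\rho\to0$, then
\[
h^2\rho\,\|\bar\beta-\beta_0\|_N^2=O_p(1+h\rho).
\]
In particular, if $N^2\rho\to\infty$, $N\rho=O(1)$ and $h=\lfloor N/2\rfloor$, then $(\bar\beta-\beta_0)_\perp=O_p(1/(N\sqrt\rho))$.
\end{prop}

\section{Implementation}\label{s:imp}

The estimator requires solving the $n$ equations \eqref{e:deg}, solving linear systems of the same size, and searching over the finite-dimensional parameter in Step 1. Every statistic is a sum over dyads.

The density enters only through $h$, which can be chosen from the data. Let $\hat\rho$ be the observed density. Set $\hat\lambda=N^2\hat\rho^2$ if the specification has partner directions, and $\hat\lambda=N^2\hat\rho$ otherwise.

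\begin{prop}\label{p:h}
Theorem~\ref{t:main} remains true with $h=\lceil2^{-\hat\jmath}N\rceil$, where $\hat\jmath=\max\{2,\lfloor\frac15\log_2\hat\lambda\rfloor\}$.
\end{prop}

Our guarantees are asymptotic. Dyads that meet $\cH$ are left out of the final equation, and this loss vanishes slowly. We have not studied finite-sample performance.

\section{Conclusion}\label{s:con}

In the logistic NTU model, the number of links determines how well homophily can be estimated, and the average degree determines how well partner effects can be estimated. Bias-corrected degree matching attains both limits under primitive identification conditions. Two questions are left open: exact efficiency when many link probabilities approach one, and the limit distribution for homophily when partner effects are present and degrees are bounded.

\appendix

\section{Notation and Auxiliary Tools}

Constants $c,C>0$ depend only on the constants in the assumptions and on $\tau$, and $\asymp$ means equality up to such constants. Since $F(\Gamma_i+x)\asymp\theta_i$ for bounded $x$, we have $P_{ij}\asymp\theta_i\theta_j$ and $\rho\asymp(\E\theta_1)^2$. Hence $u_i:=\theta_i/\sqrt\rho\asymp\Lambda_i$, and
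\[
P_{ij}\asymp\rho u_iu_j,\qquad \E u_1\asymp1,\qquad \E u_1^5\le C .
\]

Because $S^c_{ij}\in\cW^\perp$ almost surely, $AS^c_{ij}=S^c_{ij}$. At the true values define
\begin{align}
y^0_{ij}&=A\{(1-F_{ij})(X_{ij}-m_i)+(1-F_{ji})(X_{ji}-m_j)\}\label{e:y0}\\
&=S^c_{ij}-A\{F_{ij}(X_{ij}-m_i)+F_{ji}(X_{ji}-m_j)\}.\notag
\end{align}
The second line gives $|y^0_{ij}|\le C(1+u_i+u_j)$, and the first gives $|y^0_{ij}|\le C\rho^{-1/2}(1-P_{ij})$. If $P_{ij}>1/2$, then $\rho^{-1/2}\le Cu_i$. Therefore
\begin{equation}\label{e:ybd}
|y^0_{ij}|^2/(1-P_{ij})\le C(1+u_i+u_j)^2 .
\end{equation}
The same bound holds after bounded shifts of $\beta_0$ and the $\Gamma_i$, with $A$ and the $u_i$ held fixed.

We also use the following fact about triangles. If $c_{ij}\asymp1$, then
\begin{equation}\label{e:tri}
\max_{i\le3}|x_i|\le C\max_{i<j\le3}|c_{ij}x_i+c_{ji}x_j| .
\end{equation}
Indeed, this linear map has determinant $\pm(c_{12}c_{23}c_{31}+c_{21}c_{32}c_{13})$.

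\begin{lem}[Two linear systems]\label{l:lin}
Let $t\in\cC$, $T=\sum_it_i$ and $\|x\|_t^2=\sum_it_ix_i^2/T$.
\begin{enumerate}
\item[(i)] If $q_{ij}\asymp t_j$, then the matrix $Q$ defined by $(Qx)_i=\sum_{j\ne i}q_{ij}(x_i+x_j)$ is invertible, and $|(Q^{-1})_{ij}|\le C(1\{i=j\}+t_j/T)/T$.
\item[(ii)] If $c_{ij}=c_{ji}\asymp1$ and $\nu_{ij}\asymp1$, then the system $\sum_{j\ne i}t_jc_{ij}\nu_{ij}(\nu_{ij}x_i+\nu_{ji}x_j)=Ty_i$ has a unique solution, and $|x_i|\le C(|y_i|+\|y\|_t)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Write $Q=D(I+K)$, where $D$ is diagonal with entries $\asymp T$ and $K$ is stochastic with $K_{ij}\asymp t_j/T$ for $j\ne i$. Any two rows of $K$ overlap in mass at least $c$. Hence $\operatorname{osc}(Kx)\le(1-c)\operatorname{osc}(x)$, where $\operatorname{osc}$ is the maximum minus the minimum. If $y=x+Kx$, then $\operatorname{osc}(x)\le\operatorname{osc}(y)/c$ and $|2x_i-y_i|\le\operatorname{osc}(x)$. So $(I+K)^{-1}$ exists and is bounded on $\ell_\infty$. Now use $(I+K)^{-1}=I-(I+K)^{-1}K$, and note that column $j$ of $K$ is bounded by $Ct_j/T$.

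(ii) Put $e_{ij}=\nu_{ij}x_i+\nu_{ji}x_j$. Multiplying equation $i$ by $t_ix_i$ and summing gives $\sum_{i<j}t_it_jc_{ij}e_{ij}^2\le T^2\|x\|_t\|y\|_t$. By \eqref{e:tri}, $x_i^2\le C(e_{ij}^2+e_{jk}^2+e_{ki}^2)$. Multiply this by $t_it_jt_k$ and sum over distinct triples. Since $t\in\cC$, we get $T^2\|x\|_t^2\le C\sum_{i<j}t_it_je_{ij}^2$. Thus $\|x\|_t\le C\|y\|_t$, and equation $i$ gives the stated bound. The bound implies uniqueness, and hence existence.
\end{proof}

Part (ii) shows that \eqref{e:g} is well defined, because $F'_{ij}F_{ji}=t_j\nu_{ij}f_{ij}f_{ji}$. Part (i) shows that the residual $g_{ij}-a_i-a_j$ exists and is unique, with
\begin{equation}\label{e:res}
|a_i|\le C\Big(\bar g_i+\sum_kt_k\bar g_k/T\Big),\qquad \bar g_i=\Big|\sum_jg_{ij}F'_{ij}F_{ji}\Big|\Big/T\le C\sum_jt_j|g_{ij}|/T .
\end{equation}

\begin{lem}[Degree equations]\label{l:deg}
Let $G_i(t,\beta)=\sum_jP_{ij}(t,\beta)$. For $t,t'\in\cC$, put $T=|t+t'|_1$ and $x=G(t,\beta)-G(t',\beta)$. Then
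\begin{equation}\label{e:stab}
|t_i-t'_i|\le\frac CT\Big(|x_i|+\frac{t_i+t'_i}{T}|x|_1\Big).
\end{equation}
Moreover, there is $c_0>0$ with the following property. If $d\ge0$, $d\ne0$ and $\max_id_i\le c_0|d|_1$, then $t=\Theta(d,\beta)$ exists and is unique for all $\beta\in\cB^+$. It is smooth in $\beta$, with $t_i\asymp d_i/|d|_1^{1/2}$ and $|\partial_\beta t_i|\le Ct_i$.
\end{lem}

\begin{proof}
Let $q_{ij}$ be the average of $F'_{ij}F_{ji}$ along the segment from $t'$ to $t$. Then $q_{ij}\asymp t_j+t'_j$ and $x=Q^\top(t-t')$. Lemma~\ref{l:lin}(i) gives \eqref{e:stab} and uniqueness.

For existence, let $C_0^{-1}\le f_{ij}f_{ji}\le C_0$ and $c_0=1/(10C_0^2)$. Consider pairs $(v,q)$ in which $q$ is a probability vector with $\max_iq_i\le1/5$, and $v>0$ satisfies $|d|_1/C_0\le v^2\le2C_0|d|_1$. Evaluate $f$ at $vq$ and put
\[
y_i=d_i\Big/\sum_jf_{ij}f_{ji}q_j\in[d_i/C_0,\,2C_0d_i].
\]
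The map $(v,q)\mapsto(|y|_1^{1/2},y/|y|_1)$ sends this compact convex set continuously into itself. At a Brouwer fixed point, $t=vq$ solves \eqref{e:deg} and has the stated size. The implicit function theorem, applied to the coordinates with $d_i>0$, gives smoothness. The derivative bound follows from Lemma~\ref{l:lin}(i) and $|\partial_\beta G_i|\le Ct_i|t|_1$.
\end{proof}

Let $z$ range over a fixed compact convex set in a Euclidean space. A nonrandom function of $z$ has \emph{envelope} $E$ if its supremum norm and its Lipschitz constant are at most $CE$.

\begin{lem}[Maximal inequality]\label{l:max}
Let $L_e$ be independent Bernoulli$(P_e)$ variables, and let $c_e(z)$ have envelope $E_e$. Then $Z=\sup_z|\sum_ec_e(z)(L_e-P_e)|$ satisfies
\[
\E Z^2\le C\sum_eP_eE_e^2,\qquad \E[L_eZ^2]\le CP_e(\E Z^2+E_e^2).
\]
\end{lem}

\begin{proof}
By symmetrization, $\E Z^2\le4\E\sup_z|\sum_e\varepsilon_ec_e(z)L_e|^2$, with independent random signs $\varepsilon_e$. Given $L$, this process is sub-Gaussian for the metric $C(\sum_eL_eE_e^2)^{1/2}|z-z'|$. The chaining bound over a bounded finite-dimensional set gives the first claim; see van der Vaart and Wellner (1996, Sections 2.2--2.3). For the second claim, note that setting $L_e=1$ changes $Z$ by at most $CE_e$.
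\end{proof}

\section{Identification and the Lower Bound}

\subsection{Proof of Theorem~\ref{t:id}(a)}

The proof compares pairs of nodes that have nearly the same covariates and different fixed effects.

\emph{The configuration.} The second-moment matrix of $X_{12}-X_{13}$ is $2\E\Var(X_{12}\mid X_1)$, so its support spans $\R^p$. The second-moment matrix of $S_{13}-S_{14}-S_{23}+S_{24}$ is $4\E S^c_{12}S^{c\top}_{12}$, so its support spans $\cW^\perp$. Take $K=7p$ base nodes. With positive probability, for all $b$,
\begin{equation}\label{e:rank}
\max|b^\top(X_{ij}-X_{ik})|\ge c|b|,\qquad \max|b^\top(S_{ik}-S_{il}-S_{jk}+S_{jl})|\ge c|b_\perp| ,
\end{equation}
where the maxima are over distinct base nodes.

Fix $\zeta\in(0,1]$. Give each base node $i$ a twin $i'=K+i$, and require $|X_{ij}-X_{i'j}|+|X_{ji}-X_{ji'}|\le\zeta$ for every base node $j\ne i$. The vector $(X_{ij},X_{ji})_{j\ne i}$ lies almost surely in the support of its conditional law given the other base nodes. So, given the base covariates, the $K$ twin requirements are independent events of positive probability. None of these probabilities depends on $N$.

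Finally, require $|\Gamma_i-\frac12\log\rho|\le1/c$ for all $2K$ nodes and $|\Gamma_i-\Gamma_{i'}|\ge c$ for all twins. By \eqref{e:var}, this has conditional probability at least $c^{2K}$. On the resulting event, with $\epsilon=\sqrt\rho$ and $o_i=e^{\Gamma_i}$,
\[
\theta_i\asymp o_i\asymp|o_i-o_{i'}|\asymp\epsilon,\qquad 1-F_{ij}\asymp1 .
\]
We prove \eqref{e:id} on this event. The constants below do not depend on $\zeta$.

\emph{Reduction.} Fix $\beta=\beta_0+b$ and $\gamma$. Put $t_i=F(\gamma_i)$, $\bar F_{ij}=F_{ij}(t_i,\beta)$ and $r_{ij}=\log(\bar F_{ij}/F_{ij})$. Let $\delta=\max|r_{ij}+r_{ji}|$ over all $2K$ nodes. The left side of \eqref{e:id} is at least $c\rho\min\{\delta,1\}$. Since $\cB$ is bounded, it suffices to prove $|b_\perp|+\epsilon|b|\le C\delta$ when $\delta\le1$. We have
\begin{gather*}
r_{ij}=\log(t_i/\theta_i)+b^\top X_{ij}-q_{ij},\qquad
q_{ij}=\kappa(t_i,X_{ij}^\top\beta)-\kappa(\theta_i,X_{ij}^\top\beta_0),\\
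\kappa(t,x)=\log\{1+t(e^x-1)\}.
\end{gather*}
As $b^\top X_{ij}-q_{ij}$ is bounded, \eqref{e:tri} gives $t_i\asymp\theta_i$ for all nodes. Hence all $r_{ij}$ are bounded, and so is
\[
\sigma=|b|+\max_{i\le K}|\log(t_i/\theta_i)| .
\]
From now on $i,j,k,l$ are distinct base nodes. Since $\kappa$ is smooth and $\kappa(0,x)=0$,
\begin{equation}\label{e:q}
|q_{ji}|\le C\epsilon\sigma,\quad |q_{ji}-q_{ji'}|\le C\zeta\epsilon\sigma,\quad |r_{ji}|\le C\sigma,\quad |r_{ji}-r_{ji'}|\le C\zeta\sigma .
\end{equation}
Take double differences of $r_{ij}+r_{ji}$ over base nodes. The node terms cancel, and \eqref{e:rank} gives
\begin{equation}\label{e:bperp}
|b_\perp|\le C(\delta+\epsilon\sigma).
\end{equation}
It remains to show $\sigma\le C\delta/\epsilon$. Write $\vartheta=\delta/\epsilon+\zeta\sigma$.

\emph{Comparison of twins.} Take the double difference over $\{i,i'\}\times\{j,k\}$. The double difference of $S$ lies in $\cW^\perp$ and has norm at most $2\zeta$. So \eqref{e:q} and \eqref{e:bperp} yield
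\[
|q_{ij}-q_{ik}-q_{i'j}+q_{i'k}|\le C\epsilon\vartheta .
\]
The ratio $R_{ij}=(1-\bar F_{ij})/(1-F_{ij})$ is bounded and has two expressions:
\[
R_{ij}=\frac{1-t_i}{1-\theta_i}\,e^{-q_{ij}}=1-o_ix_{ij},\qquad x_{ij}:=e^{X_{ij}^\top\beta_0}(e^{r_{ij}}-1).
\]
The first expression gives $|R_{ij}R_{i'k}-R_{ik}R_{i'j}|\le C\epsilon\vartheta$. Next, $|r_{ij}-r_{i'j}|\le2\delta+|r_{ji}-r_{ji'}|$, so $|x_{ij}-x_{i'j}|\le C\vartheta$. The second expression then gives
\[
R_{ij}R_{i'k}-R_{ik}R_{i'j}=(o_i-o_{i'})(x_{ik}-x_{ij})+O(\epsilon\vartheta).
\]
Hence $|x_{ij}-x_{ik}|\le C\vartheta$. That is, $x_{ij}=x_i+O(\vartheta)$ for some numbers $x_i$.

\emph{Conclusion.} We have $r_{ij}=c_{ij}x_{ij}$ with $c_{ij}\asymp1$. Thus $|c_{ij}x_i+c_{ji}x_j|\le C\vartheta$, and \eqref{e:tri} gives $\bar r:=\max_{i,j\le K}|r_{ij}|\le C\vartheta$.

If $\bar r$ is below a small constant, then $\bar F_{ij}$ is bounded away from one, and comparing log odds gives $|\gamma_i-\Gamma_i+b^\top X_{ij}|\le C\bar r$. By \eqref{e:rank}, $\sigma\le C\bar r$. If $\bar r$ exceeds that constant, the same inequality holds because $\sigma$ is bounded. Therefore $\sigma\le C(\delta/\epsilon+\zeta\sigma)$. Choosing $\zeta\le1/(2C)$ finishes the proof. \qed

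\subsection{Proof of Theorem~\ref{t:id}(b)}

We use the following facts from Chen and Wu (2026, Theorem 3.1 and Lemmas D.1 and F.3). Their pentad moment is a multilinear polynomial $\Phi(L;\beta)$ in seven links among five nodes. Its monomials have degree between four and seven. Its coefficients depend only on the covariates and $\beta$, and are uniformly bounded together with their $\beta$-derivatives. Finally, $\Phi(P';\beta)=0$ whenever $P'$ is generated by the model with coefficient $\beta$ and any fixed effects.

Their Assumption 4.4(i)--(ii) concerns a bounded instrument $Z$. It states that $h_N(\beta)=\rho^{-4}\E[Z\Phi(P;\beta)]$ converges pointwise on $\cB$ to a continuous $h_0$. The only zero of $h_0$ is $\beta_0$, and its Jacobian there has full column rank.

Put $Y=\prod_{i\le5}(1+u_i)^4$, so that $\E Y^{5/4}\le C$. The function $\rho^{-4}\Phi(P;\cdot)$ and its first two derivatives are bounded by $CY$. Hence $h_N\to h_0$ uniformly, and the Jacobians at $\beta_0$ converge. It follows that $|h_N(\beta)|\ge c|\beta-\beta_0|$ on $\cB$ for large $N$.

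Write $\rho^{-4}\Phi(P;\beta)=M(\beta)^\top(\beta-\beta_0)$, where $M$ is bounded by $CY$ and is $CY$-Lipschitz. With $v=(\beta-\beta_0)/|\beta-\beta_0|$ we have $\E|M(\beta)^\top v|\ge c$. By uniform integrability there are $c_1,C_1$ such that
\[
\PP\big(|M(\beta)^\top v|\ge c_1,\ Y\le C_1\big)\ge c_1\quad\text{for all }\beta\in\cB\setminus\{\beta_0\} .
\]
Cover the set of these pairs $(\beta,v)$ by a sufficiently fine finite net, and assign disjoint pentads to the net points. With probability bounded away from zero, every $\beta\in\cB$ then has a pentad on which $Y\le C_1$ and $|\Phi(P;\beta)|\ge\frac12c_1\rho^4|\beta-\beta_0|$.

Let $P'$ be generated by $(\gamma,\beta)$, and let $\delta=\max|P'_{ij}-P_{ij}|$ on that pentad. If $\delta\le\rho$, then
\[
|\Phi(P;\beta)|=|\Phi(P;\beta)-\Phi(P';\beta)|\le C\rho^3\delta .
\]
So $\delta\ge c\rho|\beta-\beta_0|$, and this is trivial if $\delta>\rho$. As $\|b\|_N\le|b|$, Assumption~\ref{a:id} follows.

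Finally, take $\beta=\beta_0+b$ and $\gamma_i=\Gamma_i-b^\top m_i$. By \eqref{e:y0}, the derivative of $\log P_{ij}$ along this shift is $(A^{-1}b)^\top y^0_{ij}$. On a pentad with $Y\le C_1$, this gives $\delta\le C\rho\|b\|_N$. Hence $|b|\le C\|b\|_N$ for all small $b$, which means $\|A\|\le C$. \qed

\subsection{Proof of Theorem~\ref{t:lb}}

Couple the two models through the same draws $(X_i,\Gamma_i)$, and join them by the linear path of parameters. Along this path, $P_{ij}$ and $1-P_{ij}$ change by bounded factors, and the derivative of $\log P_{ij}$ is $(A^{-1}b)^\top y^0_{ij}$. Let $P'_{ij}$ be the endpoint. By \eqref{e:ybd}, the Kullback--Leibler divergence for one link is at most
\[
\frac{(P_{ij}-P'_{ij})^2}{P'_{ij}(1-P'_{ij})}\le C\|b\|_N^2P_{ij}(1+u_i+u_j)^2 .
\]
Summing and taking expectations gives $CN^2\rho\|b\|_N^2$. Discarding the unobserved $\Gamma_i$ can only reduce the divergence. For any test between two laws with divergence $\mathrm{KL}$, the larger error probability is at least $\frac14e^{-\mathrm{KL}}$ (Tsybakov, 2009, Theorem 2.2). Apply this to the test that picks the value of $v^\top\beta$ closer to $v^\top\check\beta$. \qed

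\section{Properties of the Fitted Effects}

Fix a block $\cN$. Let $\cF$ be generated by all node characteristics and all links that do not lie within $\cN$. Define
\[
s=\sum_i\theta_i,\quad \pi_i=\theta_i/s,\quad \mu_i=\sum_jP_{ij},\quad \xi_{ij}=L_{ij}-P_{ij},\quad \xi_i=d_i-\mu_i .
\]
Lemmas~\ref{l:fit} and~\ref{l:exp} treat $\cF$-measurable quantities as nonrandom and assume only $s\to\infty$. We later apply them conditionally on $\cF$. Their bounds are uniform, so they remain valid when the constants in their hypotheses are $\cF$-measurable and $O_p(1)$.

We have $\mu_i\asymp s\theta_i$. By Lemma~\ref{l:deg}, $\theta^*(\beta)=\Theta(\mu,\beta)$ exists, $\theta^*(\beta_0)=\theta$, $\theta^*_i(\beta)\asymp\theta_i$, and $\theta^*_i$ has envelope $\theta_i$. Put
\[
P^*_{ij}(\beta)=P_{ij}(\theta^*(\beta),\beta),\qquad \Delta(\beta)=\hat\theta(\beta)-\theta^*(\beta),\qquad D_i(\beta)=\sum_jF'_{ij}F_{ji}\asymp s,
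\]
where $D_i$ is evaluated at $(\theta^*(\beta),\beta)$. Suprema over $\beta$ are over $\cB^+$.

We average over nodes using
\[
\varpi_i=(d_i+\mu_i)/s^2,\qquad \av x=\sum_i\varpi_ix_i ,
\]
so that $\E\varpi_i\asymp\pi_i$. A \emph{weight} is a nonrandom vector with $\omega_i\ge1$ and $\sum_i\pi_i\omega_i^2\le C$. Any weight has $\av{\omega^2}=O_p(1)$.

Since $\sum_i\E\xi_i^4\le\sum_i(3\mu_i^2+\mu_i)\le Cs^3$, we have $|\xi|_\infty=O_p(s^{3/4})$. Also $|d|_1=|\mu|_1+O_p(s)$. Hence, w.p.a.1, $\hat\theta(\beta)$ exists for all $\beta$, $|\hat\theta(\beta)|_1\asymp s$, and $\hat\theta_i+\theta_i^*\le Cs\varpi_i\le C$.

\begin{lem}\label{l:fit}
Let $\omega$ be a weight.
\begin{enumerate}
\item[(a)] If $H_{ij}(z)$ has envelope $\omega_i\omega_j$, then $Z_i=s^{-1}\sup_z|\sum_jH_{ij}(z)\xi_j|$ satisfies $\av{Z^2}=O_p(1)$.
\item[(b)] Put $\bar\Delta_i=\sup_\beta|\Delta_i|$ and $r_i=\bar\Delta_i^2+\sup_\beta|\Delta_i-\xi_i/D_i|$. Then
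\[
|\bar\Delta|_\infty=o_p(1),\qquad \sum_i\omega_ir_i=O_p(1),\qquad \av{\bar\Delta^2}=O_p\Big(\sum_i\pi_i^2+s^{-2}\Big).
\]
Moreover, $\sum_ir_iZ_i=O_p(s^{3/4})$ for any $Z\ge0$ with $\av{Z^2}=O_p(1)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Set $H_{ii}=0$. Then $\sum_jH_{ij}\xi_j=\sum_{j<k}(H_{ij}+H_{ik})\xi_{jk}$. Lemma~\ref{l:max} gives
\[
\E Z_i^2\le C\omega_i^2,\qquad \E[d_iZ_i^2]\le C\omega_i^2\sum_jP_{ij}(1+\omega_j^2/s^2)\le C\omega_i^2\mu_i .
\]
Thus $\E\av{Z^2}\le C\sum_i\pi_i\omega_i^2$.

(b) We compare $\hat\theta$ with the solution of one equation at a time. Let $\theta_i^\dagger\ge0$ solve
\[
\sum_jF_{ij}(\theta^\dagger_i,\beta)F_{ji}(\theta^*_j,\beta)=d_i .
\]
As a function of $\theta_i^\dagger$, the left side has derivative $\asymp s$ and second derivative $O(s)$. It equals $0$ at $0$ and $\mu_i$ at $\theta_i^*$. Hence $\theta_i^\dagger\asymp d_i/s$, so $\theta^\dagger\in\cC$ w.p.a.1, and
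\[
|\theta^\dagger_i-\theta^*_i|\le C|\xi_i|/s,\qquad \theta_i^\dagger-\theta_i^*=\xi_i/D_i+O(\xi_i^2/s^2).
\]
Suppressing $\beta$,
\[
G_i(\theta^\dagger)-d_i=\theta_i^\dagger\sum_jf_{ij}(\theta_i^\dagger)\{F_{ji}(\theta_j^\dagger)-F_{ji}(\theta^*_j)\}.
\]
Apply (a) with unit weight, $z=(t,\beta)\in[0,C]\times\cB^+$ and $H_{ij}=sf_{ij}(t)F'_{ji}(\theta_j^*)/D_j$. We obtain $|G_i(\theta^\dagger)-d_i|\le Cs\varpi_iY_i$, where $Y_i=Z_i+\sum_j\xi_j^2/s^2$ satisfies $\av{Y^2}=O_p(1)$. By \eqref{e:stab}, $|\hat\theta_i-\theta_i^\dagger|\le C\varpi_iV_i$ with $V_i=Y_i+\av Y$. Furthermore,
\[
\max_i\varpi_iV_i\le|\varpi|_\infty^{1/2}\av{V^2}^{1/2}=O_p(s^{-1/2}).
\]
Therefore, w.p.a.1,
\[
\bar\Delta_i\le C(|\xi_i|/s+\varpi_iV_i),\qquad r_i\le C(\xi_i^2/s^2+\varpi_iV_i)\le C\varpi_i(|\xi|_\infty+V_i).
\]
The first and last claims follow from $|\xi|_\infty=O_p(s^{3/4})$. The second follows from $\E\xi_i^2\le\mu_i$ and $\av{\omega V}=O_p(1)$. For the third, use
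\[
\av{\bar\Delta^2}\le C\av{\xi^2}/s^2+C\av{V^2}\sum_i\varpi_i^2 ,
\]
together with $\E[(d_i+\mu_i)\xi_i^2]+\E(d_i+\mu_i)^2\le C(\mu_i^2+\mu_i)$.
\end{proof}

Define $R_{ij}(\beta)=L_{ij}-\hat P_{ij}(\beta)-P_{ij}+P^*_{ij}(\beta)$. Its row sums vanish, so $\sum_{i<j}(a_i+a_j)R_{ij}=0$ for every $a$.

\begin{lem}[Moment expansion]\label{l:exp}
Let $\omega$ be a weight, and let the symmetric array $g_{ij}(z)$ have envelope $\omega_i+\omega_j$.
\begin{enumerate}
\item[(a)] $\sup_{z,\beta}|\sum_{i<j}g_{ij}(z)R_{ij}(\beta)|=O_p(s)$.
\item[(b)] For fixed $z$, let $g^\circ$ be the residual of $g$ at $(\theta,\beta_0)$. Then
\[
\sum_{i<j}g_{ij}\{L_{ij}-\hat P_{ij}(\beta_0)\}=\sum_{i<j}g^\circ_{ij}\xi_{ij}-B+o_p(s),
\]
where $B=\frac12\sum_ib_i\Var(\xi_i)/D_i^2$ and $b_i=\sum_jg^\circ_{ij}F''_{ij}F_{ji}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $g^\circ$ be the residual of $g(z)$ at $(\theta^*(\beta),\beta)$, and evaluate $F_{ij}$ and its derivatives at that point. By \eqref{e:res}, $|g^\circ_{ij}|\le C(\omega_i+\omega_j)$. The coefficients $F'_{ij}F_{ji}$ in \eqref{e:orth} have envelope $\theta_j$. Subtracting \eqref{e:orth} at two values of $(z,\beta)$ and applying Lemma~\ref{l:lin}(i) shows that $g^\circ_{ij}$ has envelope $\omega_i+\omega_j$ in $(z,\beta)$.

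Put $\delta_{ij}=F_{ij}(\hat\theta_i,\beta)-F_{ij}$. The zero row sums of $R$ and the orthogonality of $g^\circ$ give the exact identity
\[
\sum_{i<j}g_{ij}R_{ij}=\sum_{i<j}g^\circ_{ij}\xi_{ij}
-\underbrace{\sum_i\sum_jg^\circ_{ij}F_{ji}(\delta_{ij}-F'_{ij}\Delta_i)}_{T_1}
-\underbrace{\sum_{i<j}g^\circ_{ij}\delta_{ij}\delta_{ji}}_{T_2}.
\]
The first sum is uniformly $O_p(s)$ by Lemma~\ref{l:max}.

\emph{The term $T_1$.} Taylor's theorem gives
\[
T_1=\tfrac12\sum_ib_i\Delta_i^2+O\Big(s\sum_i\omega_i\bar\Delta_i^3\Big),\qquad |b_i|\le Cs\omega_i .
\]
By Lemma~\ref{l:fit}(b), $T_1$ is uniformly $O_p(s)$, and the remainder is $o_p(s)$. Replacing $\Delta_i^2$ by $\xi_i^2/D_i^2$ costs at most $Cs(|\bar\Delta|_\infty+|\xi|_\infty/s)\sum_i\omega_ir_i=o_p(s)$. We have $\Var(\xi_i^2)\le2\mu_i^2+\mu_i$ and $\operatorname{Cov}(\xi_i^2,\xi_j^2)=\Var(\xi_{ij}^2)\le P_{ij}$. For fixed $(z,\beta)$, it follows that $\Var(\sum_ib_i\xi_i^2/D_i^2)\le Cs$. So $T_1=B+o_p(s)$ at $\beta_0$.

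\emph{The term $T_2$.} Let $l_{ij}=F'_{ij}\xi_i/D_i$. Then
\[
\delta_{ij}-l_{ij}=F'_{ij}(\Delta_i-\xi_i/D_i)+\int_{\theta_i^*}^{\hat\theta_i}(\hat\theta_i-t)F''_{ij}(t,\beta)\,dt=O(r_i).
\]
Apply Lemma~\ref{l:fit}(a) to the arrays $sg^\circ_{ij}F'_{ij}(t,\beta)F'_{ji}/D_j$ and $sg^\circ_{ij}F''_{ij}(t,\beta)F'_{ji}/D_j$, indexed by $(z,t,\beta)$. Let $Z_i$ be the larger of the two suprema. Uniformly in $(z,\beta)$,
\[
\Big|T_2-\sum_{i<j}g^\circ_{ij}l_{ij}l_{ji}\Big|\le C\sum_ir_iZ_i+C\Big(\sum_i\omega_ir_i\Big)^2=O_p(s^{3/4}).
\]
Also $|\sum_{i<j}g^\circ_{ij}l_{ij}l_{ji}|\le C\sum_i|\xi_i|Z_i/s\le Cs\av Z=O_p(s)$. This proves (a).

For fixed $(z,\beta)$, write $\sum_{i<j}g^\circ_{ij}l_{ij}l_{ji}=\sum_{e,e'}c_{ee'}\xi_e\xi_{e'}$, summing over dyads $e,e'$. Here $|c_{ee'}|\le C(\omega_e+\omega_{e'})/s^2$, where $\omega_{\{i,j\}}=\omega_i+\omega_j$. The diagonal part has expected absolute value at most $Cs^{-2}\sum_eP_e\omega_e\le C$. The off-diagonal part has mean zero and variance at most $Cs^{-4}\sum_{e,e'}P_eP_{e'}(\omega_e+\omega_{e'})^2\le C$. Thus $T_2=o_p(s)$ at $\beta_0$, which proves (b).
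\end{proof}

We now return to random node characteristics. For the rest of the paper, $h\le N/2$ and $(h/N)^4N^2\rho\to\infty$. In particular, $h^2/N\to\infty$, and in either block $s\asymp n\sqrt\rho\to\infty$ w.p.a.1.

\begin{lem}[Proxy effects]\label{l:proxy}
W.p.a.1, $\tilde\theta(\beta)$ exists for all $\beta$ and $|\tilde\theta(\beta)|_1\asymp s$. The errors $e_i=\sup_\beta|\tilde\theta_i(\beta)-\theta^*_i(\beta)|$ satisfy $|e|_\infty=o_p(1)$ and
\[
\frac1n\sum_i(1+u_i)e_i^2=O_p(h^{-1}),\qquad \frac1n\sum_i(1+u_i)e_i^4=O_p(h^{-2}+h^{-3}\rho^{-1}).
\]
\end{lem}

\begin{proof}
Put $x_i=|\tilde d_i-\mu_i|/(n\sqrt\rho)$ and condition on $(X_i,\Gamma_i)$. The count $\sum_{j\notin\cN}L_{ij}$ is binomial with $N-n\ge h$ trials and success probability $\rho\Lambda_i$. The sum $\mu_i$ has $n-1$ i.i.d.\ terms with mean $\rho\Lambda_i$, each bounded by $C\sqrt\rho\,\theta_iu_j$. Since $\theta_i^2\le u_i$,
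\[
\E[x_i^2\mid X_i,\Gamma_i]\le Cu_i/h,\qquad \E[x_i^4\mid X_i,\Gamma_i]\le C\{u_i^2/h^2+u_i/(h^3\rho)\}.
\]
Hence $\sum_i\E x_i^4\le C\{N/h^2+N/(h^3\rho)\}\to0$, and $|x|_\infty=o_p(1)$.

The number of links between the blocks has relative variance $O(1/(hN\rho)+1/h)=o(1)$. So $|\tilde d|_1\asymp s^2$ and $\max_i\tilde d_i\le Cs$ w.p.a.1. Lemma~\ref{l:deg} gives existence and $\tilde\theta_i\le C(\theta_i+x_i)$. By \eqref{e:stab},
\[
e_i\le Cx_i+C(\theta_i+x_i)|x|_1/s .
\]
Here $|x|_1/s\le C$ w.p.a.1, and $|x|_1/n=O_p(h^{-1/2})$. Therefore $e_i\le Cx_i+u_iO_p(h^{-1/2})$, uniformly in $i$. The claims follow from $\E u_1^5\le C$, which also gives $\max_iu_i=O_p(N^{1/5})$.
\end{proof}

\begin{lem}[Separation in the sample]\label{l:sep}
There are $c,C_1>0$ such that, w.p.a.1,
\[
\sum_{i<j}|P_{ij}(t,\beta)-P_{ij}|\ge cs^2\|\beta-\beta_0\|_N
\]
for all $\beta\in\cB$ and all $t\ge0$ that satisfy $t_i\le1$ whenever $u_i\le C_1$.
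\end{lem}

\begin{proof}
Call an ordered $n_0$-tuple good if all its $u_i$ are at most $C_1$ and it satisfies \eqref{e:id} for all $(\gamma,\beta)$. By continuity, \eqref{e:id} then holds for all $t\in[0,1]^{n_0}$. For large $C_1$, a tuple is good with probability bounded away from zero. The fraction of good tuples in the block is a bounded U-statistic with variance $O(1/n)$, so it is at least $c$ w.p.a.1. Average \eqref{e:id} over the good tuples. Each dyad lies in a fraction $O(n^{-2})$ of all tuples, and $n^2\rho\asymp s^2$.
\end{proof}

\section{Asymptotic Theory}

By passing to subsequences, we may assume that either $\rho\to0$ or $\liminf\rho>0$, and that $\cW$ is either always trivial or never trivial.

\subsection{Proof of Proposition~\ref{p:pilot}}

We work in the block $\cH$, so $n=h$. By Lemma~\ref{l:fit}(b), $\sum_i\bar\Delta_i^2=O_p(1)$. Hence $\beta_0\in\hat\cB$ w.p.a.1, and
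\begin{equation}\label{e:clip}
\sup_{\beta\in\hat\cB}\sum_i(\theta_i^*(\beta)-1)_+=o_p(n).
\end{equation}
Write $b=\beta-\beta_0$ and $\tilde q_{ij}=\tilde\ell_{ij}(\beta_0)-\tilde\ell_{ij}(\beta)$. Then
\[
\cT(\beta,\beta_0)=\sum_{i<j}\tilde q_{ij}\{P_{ij}-P^*_{ij}(\beta)\}+\sum_{i<j}\tilde q_{ij}\{R_{ij}(\beta)+R_{ij}(\beta_0)\}.
\]

\emph{The second sum.} The function $\ell_{ij}(t,\beta)-\beta^\top S_{ij}$ is smooth and vanishes at $t_i=t_j=0$. By Lemma~\ref{l:deg}, $\tilde\theta_i(\beta)$ has envelope $\theta_i+e_i$. So $\tilde q_{ij}$ is the sum of $-b_\perp^\top S^c_{ij}$, an additive array, and an $\cF$-measurable array with envelope $\theta_i+e_i+\theta_j+e_j$.

Let $\varsigma^2=\rho+1/n$. By Lemma~\ref{l:proxy}, $\omega_i=1+(\theta_i+e_i)/\varsigma$ satisfies $\sum_i\pi_i\omega_i^2=O_p(1)$. Lemma~\ref{l:exp}(a) therefore bounds the second sum, uniformly in $\beta$, by
\[
O_p(s)(|b_\perp|+\varsigma)\le O_p(s)\|b\|_N+O_p(1+n\rho).
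\]

\emph{The first sum.} Let $q^*_{ij}=\ell_{ij}(\theta,\beta_0)-\ell_{ij}(\theta^*(\beta),\beta)$. It differs from $\log(P_{ij}/P^*_{ij})$ by an additive array, and $P-P^*$ has zero row sums. Since $P^*_{ij}\asymp P_{ij}$,
\[
\cK:=\sum_{i<j}q^*_{ij}(P_{ij}-P^*_{ij})\ge c\sum_{i<j}\frac{(P_{ij}-P^*_{ij})^2}{P_{ij}}\ge \frac c{s^2}\Big(\sum_{i<j}|P_{ij}-P^*_{ij}|\Big)^2 .
\]
Also $|\tilde q_{ij}-q^*_{ij}|\le C(e_i+e_j)$. By the Cauchy--Schwarz inequality, the first sum is at least $\cK/2-Cs^2\sum_i\pi_ie_i^2=\cK/2-O_p(n\rho)$.

If $\rho\to0$, then $u_i\le C_1$ implies $\theta_i^*(\beta)\le1$, and Lemma~\ref{l:sep} gives $\cK\ge cs^2\|b\|_N^2$. If $\liminf\rho>0$, apply Lemma~\ref{l:sep} to $\theta^*(\beta)$ truncated at one. By \eqref{e:clip}, $\cK\ge cs^2\|b\|_N^2-o_p(n^2)$ on $\hat\cB$.

\emph{Conclusion.} We have shown that, on $\hat\cB$,
\[
\cT(\beta,\beta_0)\ge cs^2\|\beta-\beta_0\|_N^2-\mathcal R ,
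\]
where $\mathcal R\ge0$ does not depend on $\beta$. It is $O_p(1+n\rho)$ if $\rho\to0$ and $o_p(n^2)$ otherwise. By antisymmetry, $\max_{\beta'}\cT(\beta_0,\beta')\le\mathcal R$. The definition of $\bar\beta$ gives $\cT(\bar\beta,\beta_0)\le\mathcal R$. Hence $cs^2\|\bar\beta-\beta_0\|_N^2\le2\mathcal R$. \qed

\subsection{The Instrument and the Plug-in Quantities}

Assume now the conditions of Theorem~\ref{t:main}. Put $\lambda_h=(h/N)^2\lambda_N\to\infty$. Then $h^2\rho\|b\|_N^2\ge\lambda_h|b|^2$ and $h\rho\le\lambda_h^{1/2}$. Proposition~\ref{p:pilot} thus gives $\bar\beta-\beta_0=o_p(1)$. Also $\|A\|^2/h\to0$.

From here on we work in the block $\cM$, where $\bar\beta$ and $\tilde g$ are $\cF$-measurable. Put $\omega_i=1+\|A\|(\theta_i+e_i)$. By Lemma~\ref{l:proxy}, $\sum_i\pi_i\omega_i^4=O_p(1)$, so both $\omega$ and $\omega^2$ are weights. Define
\[
y_{ij}(t,\beta)=A\{\partial_\beta\ell_{ij}-(1-t_i)\nu_{ij}m_i-(1-t_j)\nu_{ji}m_j\}.
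\]
At the true values $(1-\theta_i)\nu_{ij}=1-F_{ij}$, so $y(\theta,\beta_0)=y^0$. In general $y_{ij}=S^c_{ij}+AU_{ij}(t_i,t_j,\beta)$, where $U_{ij}$ is smooth and vanishes at $t_i=t_j=0$. For bounded $t$ this gives
\begin{equation}\label{e:ylip}
\begin{aligned}
|y_{ij}|&\le C\{1+\|A\|(t_i+t_j)\},\\
|y_{ij}-y^0_{ij}|&\le C\|A\|\{|t_i-\theta_i|+|t_j-\theta_j|+(\theta_i+\theta_j)|\beta-\beta_0|\}.
\end{aligned}
\end{equation}
If an array $g$ is orthogonal at $(t,\beta)$, then $\sum_{i<j}g_{ij}P_{ij}(t,\beta)(\nu_{ij}x_i+\nu_{ji}x_j)=0$ for all $x$. Consequently,
\begin{equation}\label{e:swap}
\sum_{i<j}g_{ij}P_{ij}(t,\beta)\,\partial_\beta\ell_{ij}^\top A=\sum_{i<j}g_{ij}P_{ij}(t,\beta)\,y_{ij}^\top .
\end{equation}

In \eqref{e:g}, write $Az_{ij}=y_{ij}-\nu_{ij}\psi_i-\nu_{ji}\psi_j$. A superscript $0$ denotes evaluation at $(\theta,\beta_0)$. Set $\gamma^0=Ag^0$, and let $\gamma$ be the residual of $A\tilde g$ at $(\theta,\beta_0)$. Define $\|x\|_P^2=s^{-2}\sum_{i<j}P_{ij}|x_{ij}|^2$ and
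\[
\bar J=\frac1{s^2}\sum_{i<j}P_{ij}\chi^0_{ij}\gamma^0_{ij}\gamma^{0\top}_{ij}=\frac1{s^2}\sum_{i<j}P_{ij}\gamma^0_{ij}y^{0\top}_{ij},\qquad
\bar\Omega=\frac1{s^2}\sum_{i<j}P_{ij}(1-P_{ij})\gamma^0_{ij}\gamma^{0\top}_{ij}.
\]
The two expressions for $\bar J$ agree by orthogonality.

\begin{lem}\label{l:inst}
(a) Uniformly in $i,j$, we have $|\psi^0_i|\le O_p(1)(1+u_i)$ and
\[
|A\tilde g_{ij}|+|\gamma_{ij}|+|\gamma^0_{ij}|\le O_p(1)(\omega_i+\omega_j).
\]
(b) $\|\gamma-\gamma^0\|_P=o_p(1)$.
(c) The matrices $\bar J$ and $\bar\Omega$ and their inverses are $O_p(1)$.
\end{lem}

\begin{proof}
(a) Let $t$ be $\theta$ or $\tilde\theta(\bar\beta)$. Lemma~\ref{l:lin}(ii) and \eqref{e:ylip} give $|\psi_i|\le C(1+\|A\|t_i+\|A\|\|t\|_t)$. The last term is $O_p(1)$. If $\cW=\{0\}$, this holds because $t$ is bounded. Otherwise its square is at most $Cn^{-1}\sum_j(u_j+e_j/\sqrt\rho)^3$, which is $O_p(1)$ by Lemma~\ref{l:proxy} and $h\rho\to\infty$. The bound on $\gamma$ then follows from \eqref{e:res}.

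(b) Taking residuals at $(\theta,\beta_0)$ is a linear map that removes additive arrays and fixes $\gamma^0$. By \eqref{e:res} it is bounded in $\|\cdot\|_P$. So it suffices to show that $A\tilde g-\gamma^0$ is $o_p(1)$ in $\|\cdot\|_P$ up to an additive array.

Let $t=\tilde\theta(\bar\beta)$, so that $|t_i-\theta_i|\le e_i+C\theta_i|\bar\beta-\beta_0|$. By \eqref{e:ylip} and $\|A\|^2/h\to0$, we have $\|y(t,\bar\beta)-y^0\|_P=o_p(1)$.

Suppose $\rho\to0$. Since $\nu_{ij}=1+O(t_i)$ and $1/\chi_{ij}=1+O(t_i)$,
\[
|A\tilde g_{ij}-(y_{ij}-\psi_i-\psi_j)|\le O_p(1)(t_i+t_j)(\omega_i+\omega_j).
\]
The right side is $o_p(1)$ in $\|\cdot\|_P$, because $\sum_i\pi_it_i^4=o_p(1)$ and $\sum_i\pi_i\omega_i^4=O_p(1)$. The same holds for $\gamma^0$, with $\theta$ in place of $t$. This proves the claim in this case.

Suppose $\liminf\rho>0$. Then $\|A\|\le C$, $s\asymp n$ and $|t-\theta|_\infty=o_p(1)$. All coefficients in the system for $\psi$ converge uniformly to their true values, and $|\psi^0|_\infty=O_p(1)$. Thus $\psi^0$ solves the system at $(t,\bar\beta)$ up to errors that are uniformly $o_p(s)$. Lemma~\ref{l:lin}(ii) gives $|\psi-\psi^0|_\infty=o_p(1)$, and the claim follows.

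(c) The upper bounds follow from (a). Fix a unit vector $v$. Apply Lemma~\ref{l:sep} with $\beta=\beta_0+\varepsilon Av$ and $t_i=\theta_i(1-\varepsilon v^\top A\phi^0_i)$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. This gives $\sum_{i<j}P_{ij}|v^\top Az^0_{ij}|\ge cs^2$. Since $\chi^0_{ij}\le1$, the Cauchy--Schwarz inequality yields $v^\top\bar Jv\ge c$. The second expression for $\bar J$ gives
\[
(v^\top\bar Jv)^2\le(v^\top\bar\Omega v)\cdot\frac1{s^2}\sum_{i<j}\frac{P_{ij}|y^0_{ij}|^2}{1-P_{ij}} .
\]
The last factor is $O_p(1)$ by \eqref{e:ybd}.
\end{proof}

Let $B$ be the bias in Lemma~\ref{l:exp}(b) for the array $A\tilde g$, computed coordinate by coordinate.

\begin{lem}\label{l:plug}
For any $\delta_N\downarrow0$, uniformly over $|\beta-\beta_0|\le\delta_N$,
\[
s^{-2}A\hat J(\beta)A=\bar J+o_p(1),\qquad s^{-2}A\hat\Omega(\beta)A=\bar\Omega+o_p(1),\qquad A\hat B(\beta)=B+o_p(s).
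\]
\end{lem}

\begin{proof}
All statements are uniform in $\beta$. Put $t=\hat\theta(\beta)$. Then $t_j-\theta_j=\Delta_j+O(\delta_N\theta_j)$, $|t-\theta|_\infty=o_p(1)$ and $t_j\le Cs\varpi_j$. Call a vector $x$ \emph{negligible} if $\av{|x|^2}=o_p(1)$.

\emph{Three approximations.} Let $H_{ij}$ and $H_j$ be $\cF$-measurable, with $|H_{ij}|\le O_p(1)\omega_i^2\omega_j^2$ and $|H_j|\le O_p(1)\omega_j^2$. Let $|\hat H_{ij}-H_{ij}|\le o_p(1)\omega_i^2\omega_j^2$. We claim that
\begin{gather}
x_i:=s^{-1}\sum_j(\hat H_{ij}t_j-H_{ij}\theta_j)\ \text{ is negligible},\label{e:p1}\\
s^{-1}\sum_jH_j(t_j-\theta_j)=o_p(1),\label{e:p2}\\
s^{-2}\sum_i\sum_j(\hat H_{ij}t_it_j-H_{ij}\theta_i\theta_j)=o_p(1).\label{e:p3}
\end{gather}
For \eqref{e:p1}, note that $x_i=s^{-1}\sum_jH_{ij}\xi_j/D_j(\beta)+o_p(1)\omega_i^2$ by Lemma~\ref{l:fit}(b) with weight $\omega^2$. By Lemma~\ref{l:fit}(a), the first term has average square $O_p(s^{-2})$. Claim \eqref{e:p2} follows in the same way from Lemma~\ref{l:max}. The left side of \eqref{e:p3} equals $\sum_it_ix_i/s+s^{-1}\sum_i(t_i-\theta_i)\sum_jH_{ij}\pi_j$, so \eqref{e:p3} follows from the first two claims.

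\emph{The residual.} We have $A\hat g_{ij}=\gamma_{ij}-\hat a_i-\hat a_j$ for some $\hat a$. Apply \eqref{e:p1} to $H_{ij}=\gamma_{ij}F'_{ij}f_{ji}$, for which $\sum_jH_{ij}\theta_j=0$. Then \eqref{e:res} gives $|\hat a_i|\le C(|x_i|+\av{|x|})$. So $\hat a$ is negligible.

\emph{The matrices.} By Lemma~\ref{l:fit}(b),
\[
\|A\|^2\av{\bar\Delta^2}=O_p\big(\|A\|^2(n^{-1}+s^{-2})\big)=o_p(1).
\]
With \eqref{e:ylip}, this bounds $|y_{ij}(t,\beta)-y^0_{ij}|$ by $x'_i+x'_j$ for a negligible $x'$.

By \eqref{e:swap}, $A\hat JA=\sum_{i<j}A\hat g_{ij}\hat P_{ij}y_{ij}(t,\beta)^\top$. Since $\hat P_{ij}\le Cs^2\varpi_i\varpi_j$, the Cauchy--Schwarz inequality lets us replace $A\hat g$ by $\gamma$ and $y$ by $y^0$, at a cost of $o_p(s^2)$. Next, \eqref{e:p3} with $H_{ij}=\gamma_{ij}y^{0\top}_{ij}f_{ij}f_{ji}$ lets us replace $\hat P$ by $P$. Finally, Lemma~\ref{l:inst}(b) lets us replace $\gamma$ by $\gamma^0$. The argument for $\hat\Omega$ is the same, with $H_{ij}=\gamma_{ij}\gamma_{ij}^\top f_{ij}f_{ji}(1-P_{ij})$.

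\emph{The bias.} By \eqref{e:B}, $s^{-1}A\hat B=\frac12\sum_i(t_i/s)\,\hat\alpha_{1i}\hat\alpha_{2i}/\hat\alpha_{3i}^2$, where
\[
\hat\alpha_{1i}=\sum_j\frac{t_j}sf_{ij}f_{ji}(1-\hat P_{ij}),\quad
\hat\alpha_{2i}=\sum_j\frac{t_j}sA\hat g_{ij}F''_{ij}f_{ji},\quad
\hat\alpha_{3i}=\sum_j\frac{t_j}sF'_{ij}f_{ji}.
\]
The same formula at the true values, with $\gamma$ in place of $A\hat g$, gives $s^{-1}B$. By \eqref{e:p1} and the negligibility of $\hat a$, each $\hat\alpha$ differs from its true counterpart $\alpha$ by a negligible vector. Moreover, $\hat\alpha_1$ and $\alpha_1$ are bounded, $\hat\alpha_{3i}\asymp\alpha_{3i}\asymp1$, and $|\alpha_{2i}|\le O_p(1)\omega_i$. So we may replace each $\hat\alpha$ by $\alpha$. Then \eqref{e:p2} replaces $t_i$ by $\theta_i$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}

\emph{Linear representation.} Lemmas~\ref{l:exp}(b), \ref{l:inst} and~\ref{l:plug} give
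\[
s^{-1}A\Psi(\beta_0)=W_N+o_p(1),\qquad W_N=s^{-1}\sum_{i<j}\gamma^0_{ij}\xi_{ij}.
\]
Here we used that $s^{-1}\sum_{i<j}(\gamma_{ij}-\gamma^0_{ij})\xi_{ij}$ has conditional second moment at most $\|\gamma-\gamma^0\|_P^2$. Given the node characteristics, $W_N$ has covariance $\bar\Omega$, and the third absolute moments of its summands add up to $O_p(1/s)$. By Lyapunov's theorem, $\bar\Omega^{-1/2}W_N$ is conditionally asymptotically standard normal.

The row sums of $\hat P(\beta)$ do not depend on $\beta$, so we may replace $\tilde g$ by $\hat g$ when differentiating $\Psi$. Orthogonality then removes the terms involving $\partial_\beta\hat\theta$. Thus $\partial\Psi/\partial\beta^\top=-\hat J(\beta)$.

Choose $\delta_N\downarrow0$ with $\delta_N\sqrt{\lambda_N}\to\infty$ and $|\bar\beta-\beta_0|=o_p(\delta_N)$. Consider the map
\[
x\mapsto x+\bar J^{-1}s^{-1}A\Psi(\beta_0+Ax/s)
\]
on the convex set $\{|Ax|\le s\delta_N\}$. By Lemma~\ref{l:plug}, its derivative is uniformly $o_p(1)$ there. Its value at zero is $O_p(1)$, and the set contains a ball around zero of radius $\asymp\delta_N\sqrt{\lambda_N}$. By the contraction principle, w.p.a.1 the map has exactly one fixed point in the set, equal to $\bar J^{-1}W_N+o_p(1)$. The corresponding root of $\Psi$ is within $O_p(\lambda_N^{-1/2})=o_p(\delta_N)$ of $\beta_0$, so it is the root nearest to $\bar\beta$. Therefore
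\begin{equation}\label{e:lin}
sA^{-1}(\hat\beta-\beta_0)=\bar J^{-1}W_N+o_p(1).
\end{equation}
Since $s\asymp N\sqrt\rho$, this proves (i). Lemma~\ref{l:plug} gives $s^2A^{-1}\hat VA^{-1}=\bar J^{-1}\bar\Omega\bar J^{-1}+o_p(1)$, which proves (ii).

\emph{Efficiency.} For a unit vector $v$, put $E_{ij}(x)=v^\top y^0_{ij}-\nu_{ij}x_i-\nu_{ji}x_j$, with $\nu$ at its true value. Since $\nu_{ij}=(1-F_{ij})/(1-\theta_i)$,
\[
v^\top A\cI_NAv=\min_x\sum_{1\le i<j\le N}\frac{P_{ij}}{1-P_{ij}}E_{ij}(x)^2,\qquad
s^2v^\top\bar Jv=\min_x\sum_{i<j\in\cM}\frac{P_{ij}}{\chi^0_{ij}}E_{ij}(x)^2 .
\]
The second minimum is attained at $x_i=v^\top\psi^0_i$, because \eqref{e:orth} is its first-order condition. Clearly the first minimum is at least the second.

For the reverse inequality, choose $\delta>0$ so that $\min\{\theta_i,\theta_j\}>1-\delta$ implies $P_{ij}>1-\tau$. The hypothesis in (iii) and independence give $\PP(\theta_1>1-\delta)\to0$. Take $x_i=v^\top\psi_i^0$ if $i\in\cM$ and $\theta_i\le1-\delta$, and $x_i=0$ otherwise.

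Call a dyad \emph{exceptional} if it meets $\cH$, or has an endpoint with $\theta_i>1-\delta$, or has $P_{ij}>1-\tau$. On all other dyads, the first sum at this $x$ agrees term by term with the second sum at its minimizer. Each term of the first sum is at most $O_p(1)P_{ij}(1+u_i+u_j)^2$. If an endpoint has $\theta_i\le1-\delta$, this follows from $1-P_{ij}\ge c$ and Lemma~\ref{l:inst}(a). Otherwise $x_i=x_j=0$, and \eqref{e:ybd} applies.

The expected fraction of exceptional dyads tends to zero, and $u_1u_2(1+u_1+u_2)^2$ is uniformly integrable. So these dyads contribute $o_p(s^2)$. Hence $s^{-2}A\cI_NA=\bar J+o_p(1)$.

The summands of $\bar\Omega$ and $\bar J$ differ only when $P_{ij}>1-\tau$, so the same argument gives $\bar\Omega=\bar J+o_p(1)$. The matrix $C_N=s^{-1}\cI_N^{1/2}A$ depends only on node characteristics and satisfies $C_N^\top C_N=\bar J+o_p(1)$. Multiplying \eqref{e:lin} by $C_N$ proves (iii). \qed

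\subsection{Proof of Proposition~\ref{p:h}}

The relative variance of $\hat\rho$ is $O(1/(N^2\rho)+1/N)$, so $\hat\lambda/\lambda_N\to1$ in probability. Hence, w.p.a.1, $h$ equals one of three nonrandom sequences. Each has $h/N\asymp\lambda_N^{-1/5}$ and so satisfies the conditions of Theorem~\ref{t:main}. It suffices to show that \eqref{e:lin} and $\hat V$ can be expressed, up to negligible terms, without reference to $h$.

Let $x^N$ minimize $\sum_{1\le i<j\le N}(P_{ij}/\chi^0_{ij})E_{ij}(x)^2$, and let $x^\cM$ be the minimizer on $\cM$. Extending $x^\cM$ by zero shows, as above, that the first minimum exceeds the second by $o_p(s^2)$. By Pythagoras' theorem, this excess equals
\[
\sum_{i<j\in\cM}\frac{P_{ij}}{\chi^0_{ij}}\{E_{ij}(x^N)-E_{ij}(x^\cM)\}^2+\sum_{\{i,j\}\cap\cH\ne\emptyset}\frac{P_{ij}}{\chi^0_{ij}}E_{ij}(x^N)^2 .
\]
Both sums are therefore $o_p(s^2)$. Also $s/\sum_{i\le N}\theta_i\to1$ in probability. Thus $W_N$, $\bar J$ and $\bar\Omega$ equal their whole-network versions up to $o_p(1)$, and those versions do not involve $h$. \qed

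\begin{thebibliography}{99}\small
\bibitem{bbs} Baraud, Y., L. Birg\'e and M. Sart (2017). A new method for estimation and model selection: $\rho$-estimation. \emph{Inventiones Mathematicae} 207, 425--517.
\bibitem{b} Bickel, P. J. (1982). On adaptive estimation. \emph{Annals of Statistics} 10, 647--671.
\bibitem{cds} Chatterjee, S., P. Diaconis and A. Sly (2011). Random graphs with a given degree sequence. \emph{Annals of Applied Probability} 21, 1400--1435.
\bibitem{cw} Chen, H. and Z. Wu (2026). Moment restrictions for dyadic network formation models with nontransferable utility. arXiv:2609.12545.
\bibitem{fw} Fern\'andez-Val, I. and M. Weidner (2016). Individual and time effects in nonlinear panel models with large $N$, $T$. \emph{Journal of Econometrics} 192, 291--312.
\bibitem{glx} Gao, W. Y., M. Li and S. Xu (2023). Logical differencing in dyadic network formation models with nontransferable utilities. \emph{Journal of Econometrics} 235, 302--324.
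\bibitem{glz} Gao, W. Y., M. Li and Y. Zheng (2026). Laplace approximation for sparse network formation with correlated random effects. arXiv:2612.27832.
\bibitem{g} Graham, B. S. (2017). An econometric model of network formation with degree heterogeneity. \emph{Econometrica} 85, 1033--1063.
\bibitem{hn} Hahn, J. and W. Newey (2004). Jackknife and analytical bias reduction for nonlinear panel models. \emph{Econometrica} 72, 1295--1319.
\bibitem{lsz} Li, M., Z. Shi and Y. Zheng (2026). Bagging the network. arXiv:2410.23852.
\bibitem{m} Marshall, J. (2026). The econometrics of utility transferability in dyadic network formation models. arXiv:2603.25641.
\bibitem{p} Poirier, D. J. (1980). Partial observability in bivariate probit models. \emph{Journal of Econometrics} 12, 209--217.
\bibitem{t} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem{vw} van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
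\bibitem{wzy} Wang, Q., Y. Zhang and T. Yan (2022). Asymptotic theory in network models with covariates and a growing number of node parameters. arXiv:2207.09861.
\bibitem{yx} Yan, T. and J. Xu (2013). A central limit theorem in the $\beta$-model for undirected random graphs with a diverging number of vertices. \emph{Biometrika} 100, 519--524.
\bibitem{ylz} Yan, Z., J. Li and Y. Zhang (2026). Penalized likelihood for dyadic network formation models with degree heterogeneity. arXiv:2605.00771.
\end{thebibliography}

\end{document}
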